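\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{Order-optimal spacecraft synchronization under time-varying relative measurement bias of unknown size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, the best asymptotic spacing accuracy of a thrust-limited Euler--Lagrange formation whose relative position measurements carry a bounded time-varying bias and whose velocity measurements carry a small bounded error. It is the size of the bias (or a fixed design length, if larger) plus the sum of the peak Allan deviations of the bias over a range of octaves that widens with the network diameter. We assume an undirected connected network, exact delay-free exchange between neighbors, a common clock, and bounded inertia, Coriolis and gravity terms. Given enough thrust, at a level independent of the network and the bias, one distributed model independent law attains this accuracy with no prior information about either. Conversely, consider any such network and any Allan profile that changes by at most a factor of two per octave. In dimension at least two, no deterministic thrust-limited controller improves the worst case by more than a constant factor, even if it is centralized and knows the profile. For these profiles, the error can be kept independent of the network exactly when the profile is summable over octaves. The law without prior information uses a search with growing memory, and we do not bound its transient.
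\end{abstract}

\section{Introduction}

Spacecraft in formation hold their spacing by measuring each other, so sensor errors enter the loop with the same gain as the signal. Sinhmar and Srikant \cite{SS} asked what becomes of consensus when no bound on these errors is known. For a constant bias and exact velocities they proposed a model independent law whose residual error depends on the initial state. They left open how far the error can be reduced and how to treat actuator saturation. Real biases also drift and cycle with temperature, so a full answer should say which variations of the bias are costly.

Constant biases, one per sensor, can be identified from relative measurements exactly when the graph is not bipartite \cite{SDTM}. The motion caused by uncompensated offsets is analyzed in \cite{XMG}. Consensus with unknown but bounded errors is studied in \cite{BGP,GG}, and the loss of coherence of large formations under linear feedback in \cite{BJMP}.

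The sharpest results on errors between neighbors come from gradient clock synchronization \cite{FL}, where agents are integrators with bounded speed and unknown drift. If the errors are arbitrary with a known bound $B$, the optimal neighbor error on a network of diameter $D$ has order $B\log D$ \cite{LLW,KO}. The closest work is that of Lenzen \cite{Len}. He obtains $O(B+\lambda\log D)$ when the errors change by at most a known amount $\lambda$ over windows of length proportional to $BD$. This bound charges each of $\log D$ time scales with the whole variation over the longest window. For a periodic error of amplitude $B$, for example, it is still $B\log D$.

We show that each time scale should be charged only for the fluctuation at that scale. Let $\mu$ be a design speed, let $T_k=2^kT_0$, and let $A_k$ be the peak Allan deviation of the bias at averaging time $T_k$. Under the assumptions of Section~\ref{sec:problem}, and for $B\ge\mu T_0$, one distributed law with bounded thrust achieves an asymptotic neighbor error of order at most
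\begin{equation}\label{eq:intro}
B+\sum_{k:\ B\le\mu T_k\le DA_k}A_k
\end{equation}
without knowing $B$, the $A_k$ or the graph (Theorem~\ref{thm:upper}). In dimension at least two, this order is optimal in the worst case on every graph, for every profile that changes by at most a factor of two per octave (Theorem~\ref{thm:lower}). Flat profiles give back the orders of \cite{LLW,Len}. For errors of a fixed period, and for drift at a rate of order $\mu/D$, the factor $\log D$ disappears. Unlike the clock algorithms, our law relies on delay-free exchange and a common time base.

The difficulty is that a filter with window $T_k$ loses track of the positions by an amount proportional to $T_k$, far more than the accuracy we seek. We use the fact that this error telescopes along paths. A second difficulty is that all time scales must share one bounded actuator. We order them so that a faster scale never opposes a slower one at the agents where the slower one has to act.

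Several tools are borrowed. Path potentials and the study of their maximizers come from \cite{LLW,KO}, and the inclusion of a frozen bias in the path weights from \cite{Len}. The lower bound refines the nested segment argument of \cite{FL}. Nested saturations go back to \cite{Teel}, and search through a countable list of controllers to \cite{Mar}.

\section{Preliminaries}

\subsection{Mathematical Notations}

We write $\norm{\cdot}$ for the Euclidean or induced norm and $|\cdot|$ for the maximum norm. Let $x_+=\max\{x,0\}$ and $\sat(x)=\max\{-1,\min\{1,x\}\}$. For integers $k\ge0$ let $T_k=2^kT_0$. The moving average and the \emph{peak Allan deviation} of a signal $f$ on $[0,\infty)$ are
\begin{equation}\label{eq:allan}
F_kf(t)=\frac1{T_k}\int_{t-T_k}^tf,\qquad
A_k(f)=\frac12\sup_{t\ge2T_k}\big|F_kf(t)-F_kf(t-T_k)\big|.
\end{equation}
The latter is a worst-case version of the root mean square statistic of \cite{Allan}. It is a seminorm, it vanishes on constants, and $A_k(f)\le\sup|f|$.

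\subsection{Graph Theory}

The network is an undirected graph on $\{0,1,\dots,n\}$, where $0$ is the leader. Its edges are called links, $\mathcal N_i$ is the set of neighbors of $i$, and $D$ is the diameter. A walk of length $\ell\ge0$ is a sequence $(i_0,\dots,i_\ell)$ in which consecutive nodes are neighbors.

\subsection{Lemmas}

\begin{lemma}\label{lem:smooth}
Let $f^k=F_kF_kf$. For $t\ge4T_k$,
\[
|f^k|\le\sup|f|,\qquad |\dot f^k|\le\frac{2A_k(f)}{T_k},\qquad |f^{k+1}-f^k|\le2A_k(f).
\]
\end{lemma}
\begin{proof}
The first bound is clear. Put $h(t)=F_kf(t)-F_kf(t-T_k)$, so that $|h|\le2A_k(f)$. Then $\dot f^k=h/T_k$ and $(F_{k+1}-F_k)f=-h/2$. Moving averages commute, so $f^{k+1}-f^k=-(F_{k+1}+F_k)h/2$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $f$ be the maximum of finitely many locally absolutely continuous functions $f_i$. For almost every $t$, $\dot f=\dot f_i$ for all maximizing $i$. Suppose that on $[t_0,t]$ these derivatives are at most $-c<0$ almost everywhere on the set $\{f>h\}$. Then $f(t)\le\max\{h,\,f(t_0)-c(t-t_0)\}$.
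\end{lemma}
\begin{proof}
The function $f-f_i$ is nonnegative, so its derivative vanishes at each zero where it exists. The second claim follows by integration.
\end{proof}

\subsection{Spacecraft Relative Orbital Dynamics}

In the orbit frame of the leader, a follower of mass $m$ obeys
\begin{equation}\label{eq:orbit}
m\ddot q+2m\dot\theta J\dot q+g(t,q)=\tau,\qquad J(x_1,x_2,x_3)^T=(-x_2,x_1,0)^T.
\end{equation}
Here $\theta$ is the true anomaly of the leader, and $g$ collects differential gravity and the remaining frame terms \cite{SS}. In dimension $p\ge2$, $J$ acts in the same way on the first two coordinates and annihilates the others.

\section{Problem Formulation}\label{sec:problem}

The leader is at $q_0=0$. The followers have positions $q_i\in\mathbb R^p$ and dynamics
\begin{equation}\label{eq:EL}
M_i(q_i)\ddot q_i+C_i(t,q_i,\dot q_i)\dot q_i+g_i(t,q_i)=\tau_i,
\end{equation}
with coefficients measurable in $t$ and locally Lipschitz in the state. The measurements are
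\begin{equation}
y_{ij}=q_j-q_i+b_{ij}(t)\quad(j\in\mathcal N_i),\qquad v_i=\dot q_i+\nu_i(t).
\end{equation}

\begin{assumption}\label{as:graph}
The graph is connected. All agents use the same axes and clock. Neighbors, including the leader, exchange signals without error or delay.
\end{assumption}

\begin{assumption}\label{as:model}
Each $M_i$ is symmetric and continuously differentiable, and $\dot M_i-2C_i$ is skew symmetric. There are known positive constants with $m_1I\le M_i\le m_2I$, $\norm{C_i}\le k_c$ and $\norm{g_i}\le k_g$.
\end{assumption}

\begin{assumption}\label{as:error}
The errors $b_{ij}$ and $\nu_i$ are measurable and bounded. A bound $\norm{\nu_i}\le\bar\nu$, with $\bar\nu>0$, is known.
\end{assumption}

The bounds on $C_i$ and $g_i$ are imposed globally, as in \cite{SS}. Choose a time $T_0>0$, a speed $\mu$ and a thrust level $\beta$ with
\begin{equation}\label{eq:gains}
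\mu\ge56\,\bar\nu\sqrt{m_2/m_1},\qquad
\beta\ge2\big[k_g+\sqrt p\,\mu\,(k_c+2m_2/T_0)\big].
\end{equation}
From now on we use units in which $\mu=T_0=1$, so that $T_k=2^k$.

Let $B\ge1$ be any bound on all the $|b_{ij}|$, and let $A_k=\max_{i,j}A_k(b_{ij})$. The agents know neither. The objective is to minimize the \emph{spacing error}
\[
E=\max_{i,\ j\in\mathcal N_i}\ \limsup_{t\to\infty}|q_j(t)-q_i(t)|
\]
subject to $\norm{\tau_i}\le\beta$. Links to the leader are included. For a nonnegative sequence $\alpha=(\alpha_k)$, the quantity \eqref{eq:intro} becomes
\begin{equation}\label{eq:Lambda}
\Lambda(B,\alpha,D)=B+\sum_{k:\ B\le2^k\le D\alpha_k}\alpha_k .
\end{equation}
It is nondecreasing in each $\alpha_k$.

\section{Control Law Design}

\subsection{Velocity Loop and Filters}

Each follower computes a command $u_i\in[-1,1]^p$, defined below, and applies
\begin{equation}\label{eq:inner}
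\dot r_i=u_i-r_i,\quad r_i(0)=0,\qquad
\tau_i=-\beta\,\frac{v_i-r_i}{\max\{\norm{v_i-r_i},\bar\nu\}} .
\end{equation}
For the leader $u_0=r_0=0$. Define $z_i=q_i+r_i$ and $d_i=\dot q_i-r_i$. Then
\begin{equation}\label{eq:z}
\dot z_i=u_i+d_i,\qquad |z_i-q_i|\le1,\qquad z_0=0.
\end{equation}

\begin{lemma}\label{lem:inner}
Each $d_i$ is bounded, and there is $t_1\ge1$ such that $\norm{d_i(t)}\le1/8$ for all $i$ and all $t\ge t_1$.
\end{lemma}
\begin{proof}
Let $V_i=\frac12d_i^TM_id_i$. Since $|r_i|\le1$ and $|\dot r_i|\le2$, skew symmetry and \eqref{eq:gains} give
\[
\dot V_i=d_i^T(\tau_i-M_i\dot r_i-C_ir_i-g_i)\le d_i^T\tau_i+\tfrac\beta2\norm{d_i}.
\]
With $x=v_i-r_i=d_i+\nu_i$,
\[
d_i^T\tau_i=x^T\tau_i-\nu_i^T\tau_i\le-\beta(\norm x-\bar\nu)+\beta\bar\nu\le-\beta(\norm{d_i}-3\bar\nu).
\]
Thus $\dot V_i\le-\beta\bar\nu/2$ when $\norm{d_i}\ge7\bar\nu$, and in particular when $V_i\ge49m_2\bar\nu^2/2$. After a finite time $V_i$ stays at or below this value, and then $\norm{d_i}\le7\bar\nu\sqrt{m_2/m_1}\le1/8$.
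\end{proof}

The rest of the law runs separately on each axis, so the signals in the rest of the design are scalar. Neighbors form
\begin{equation}
\xi_{ij}=\tfrac12(y_{ij}-y_{ji})+r_j-r_i=z_j-z_i+\bar b_{ij},\qquad \bar b_{ij}=\tfrac12(b_{ij}-b_{ji}).
\end{equation}
Note that $\bar b_{ji}=-\bar b_{ij}$, $|\bar b_{ij}|\le B$ and $A_k(\bar b_{ij})\le A_k$. With $U_i(t)=\int_0^tu_i$, they remove the commanded motion, average what remains, and add the commanded motion back:
\begin{equation}\label{eq:filter}
\hat y^k_{ij}=U_j-U_i+F_kF_k(\xi_{ij}-U_j+U_i).
\end{equation}

\begin{lemma}\label{lem:filter}
Let $b^k_{ij}=F_kF_k\bar b_{ij}$. For $t\ge\max\{2t_1,4T_k\}$,
\begin{equation}\label{eq:gauge}
\hat y^k_{ij}=(z_j-\eta^k_j)-(z_i-\eta^k_i)+b^k_{ij},
\end{equation}
where $|\eta_i^k|\le T_k/8$ and $|\dot\eta^k_i|\le1/4$.
\end{lemma}
\begin{proof}
Put $H_i=z_i-U_i$ and $\eta_i^k=H_i-F_kF_kH_i$, which gives \eqref{eq:gauge}. The kernel of $F_kF_k$ is a probability density on $[0,2T_k]$ with mean $T_k$, and $|\dot H_i|=|d_i|\le1/8$ on $[t-2T_k,t]$.
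\end{proof}

Along any walk the terms $\eta^k$ cancel, except at its two ends.

\subsection{Ladders}

The controller has one \emph{slot} for each $R\in\{1,32,32^2,\dots\}$. Put $k_0=\log_2R$. A \emph{ladder} for slot $R$ is a finite, possibly empty, list of positive rational numbers $\delta_{k_0},\dots,\delta_K$ with sum at most $R$. It is a guess at the Allan deviations. Its \emph{level} $k$ has the slope
\begin{equation}\label{eq:slopes}
a_k=2R+42\sum_{l=k}^{K-1}\delta_l\ \in[2R,44R].
\end{equation}
Note that $\delta_k\le R\le T_k$. Each slot runs at most one ladder at a time, the same at all agents. A nonempty ladder may be started only at a time $s\ge4T_K$.

For every running level, every agent keeps two states $P_i^+$ and $P_i^-$. They are set to zero when the ladder starts, and follow a continuous form of the Bellman--Ford iteration:
\begin{equation}\label{eq:P}
\dot P_i^\pm=4\sat\!\Big(\frac1{\delta_k}\Big[\max_{j\in\mathcal N_i}\big(P_j^\pm\pm\hat y^k_{ij}-a_k-\delta_k\big)_+-P_i^\pm\Big]\Big).
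\end{equation}
Clearly $0\le P_i^\pm(t)\le4t$. The output of the level is
\begin{equation}\label{eq:phi}
\phi_i=\frac{(P_i^+-2T_k)_+-(P_i^--2T_k)_+}{T_k}.
\end{equation}
Order the running levels by decreasing $R$, and within one slot by increasing $k$. If their outputs in this order are $\phi_i^{(1)},\dots,\phi_i^{(N)}$, follower $i$ uses
\begin{equation}\label{eq:u}
u_i=\sat\Big(\phi_i^{(1)}+\sat\big(\phi_i^{(2)}+\dots+\sat(\phi_i^{(N)})\big)\Big),
\end{equation}
with $u_i=0$ if no level runs. If one level has $\phi_i\le-2$ and all preceding levels have $\phi_i\le0$, then $u_i=-1$ whatever the later levels do. The same holds with all signs reversed.

\subsection{Adaptation Law}

For each slot, fix in advance a sequence in which each of its ladders occurs infinitely often. Slot $R$ opens at time $2R$. At that time, and at each restart, it starts the next ladder of its sequence that may be started; the empty ladder always qualifies. After a start at time $s$, the slot restarts at the first time $t\ge s^2$ at which
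\begin{equation}\label{eq:alarm}
|\hat y^0_{ij}(t)|\ge51R\quad\text{on some link.}
\end{equation}
This event is detected locally and relayed over the links as a flag.

Only finitely many starts occur in a bounded time interval. Between them the control law is a Lipschitz functional of present and past signals. With Lemma~\ref{lem:inner}, this gives a unique closed-loop solution on $[0,\infty)$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Under Assumptions \ref{as:graph}--\ref{as:error} and \eqref{eq:gains}, the law \eqref{eq:inner}--\eqref{eq:alarm} satisfies $\norm{\tau_i}\le\beta$ and, from every initial state,
\[
E\le C\,\Lambda(B,A,D),
\]
where $B\ge1$ bounds the bias and $A=(A_k)$ is its sequence of peak Allan deviations. The law does not depend on $B$, $A$, $n$ or $D$.
\end{theorem}

The main step is to show that one correct guess suffices, whatever the other slots are running.

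\begin{proposition}\label{prop:ladder}
Fix a closed-loop solution and a nonempty ladder for slot $R$ such that
\begin{equation}\label{eq:valid}
B\le R,\qquad A_k\le\delta_k\quad(k_0\le k\le K),\qquad 12D\delta_K\le T_K .
\end{equation}
There is a number $\Gamma$ such that, if $s\ge2t_1$, $t\ge\Gamma s$ and this ladder runs throughout $[s,t)$, then $|z_j(t)-z_i(t)|\le50R$ on every link.
\end{proposition}

\begin{proof}
Say that a property holds \emph{soon} if it holds from time $\Gamma s$ on, for as long as the ladder runs, with some $\Gamma$ independent of $s$. Every level running at time $t$ has $4T_k\le t$, so Lemmas \ref{lem:smooth} and \ref{lem:filter} apply to it for $t\ge s$.

For $a\ge2R$, give a walk $\pi=(i_0,\dots,i_\ell)$ the value
\[
W^k_a(\pi)=z_{i_\ell}-z_{i_0}+\sum_{h=1}^{\ell}b^k_{i_{h-1}i_h}-a\ell .
\]
Let $\Psi^k(a)$ be the largest value of a walk. Let $\Psi_i^{k,+}(a)$ and $\Psi_i^{k,-}(a)$ be the largest values of walks that start and end at $i$, respectively. Since $a>B$, deleting a closed subwalk increases the value. These are therefore maxima over finitely many simple paths, and they lie in $[0,2\max_i|z_i|]$. By antisymmetry of $b^k$,
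\begin{equation}\label{eq:bellman}
\Psi_i^{k,\pm}(a)=\max_{j\in\mathcal N_i}\Big(\Psi_j^{k,\pm}(a)\pm(z_j-z_i+b^k_{ij})-a\Big)_+ .
\end{equation}
The $z_i$ and all the $P_i^\pm$ are bounded by one fixed multiple of $t$. So is each maximum to which we apply Lemma~\ref{lem:max} below. Hence, if such a maximum soon decreases at a fixed rate whenever it exceeds a threshold, it is soon at most that threshold.

We prove by downward induction on $k=K,\dots,k_0$ that soon
\begin{equation}\label{eq:claim}
\Psi^k(a_k)\le5T_k .
\end{equation}

\emph{Step 1: maximizing walks are short.} We claim that soon, for all $a\ge a_k$, every walk attaining one of the maxima $\Psi_i^{k,\pm}(a)$ has
\begin{equation}\label{eq:short}
\ell\,\delta_k\le T_k/4 .
\end{equation}
For $k=K$, compare the walk with a shortest path between the same ends. This gives $(a-B)\ell\le(a+B)D$, so $\ell\le3D$, and \eqref{eq:valid} applies. For $k<K$, Lemma~\ref{lem:smooth}, \eqref{eq:slopes} and the induction hypothesis give
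\[
0\le W^k_a(\pi)\le W^{k+1}_{a_{k+1}}(\pi)+2\delta_k\ell-42\delta_k\ell\le10T_k-40\delta_k\ell .
\]
This proves \eqref{eq:short}. By Lemma~\ref{lem:smooth}, on each such walk
\begin{equation}\label{eq:drift}
\Big|\sum_{h}\dot b^k_{i_{h-1}i_h}\Big|\le\frac{2\ell\delta_k}{T_k}\le\frac12 .
\end{equation}
Since $|\dot z_i|\le9/8$, Lemma~\ref{lem:max} yields $|\dot\Psi_i^{k,\pm}(a)|\le11/4$ almost everywhere.

\emph{Step 2: upper bounds on the estimates.} Consider level $k$ itself or any running level that precedes it, in any slot. Denote its octave by $l$, its parameters by $a'$ and $\delta'$, and its states by $P_i^\pm$. On every link,
\begin{equation}\label{eq:compat}
a'\ge a_k+|b^l_{ij}-b^k_{ij}| .
\end{equation}
Indeed, in the same slot $a'-a_k=42\sum_{h=l}^{k-1}\delta_h$, while $|b^l_{ij}-b^k_{ij}|\le2\sum_{h=l}^{k-1}\delta_h$. In a larger slot $a'\ge64R\ge a_k+2B$.

Fix one of the two signs and put $Q_i=\Psi_i^{k,\pm}(a_k)\pm\eta_i^l+T_l/8$. Then $Q_i\ge0$ and $|\dot Q_i|\le3$. From \eqref{eq:gauge}, \eqref{eq:bellman} and \eqref{eq:compat},
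\[
Q_j\pm\hat y^l_{ij}-a'\le Q_i\qquad(j\in\mathcal N_i).
\]
Let $e=\max_i(P_i^\pm-Q_i)$, and suppose that $e>\delta'$. At a maximizing $i$ we have $P_i^\pm>\delta'$, and for all $j\in\mathcal N_i$,
\[
P_j^\pm\pm\hat y^l_{ij}-a'-\delta'\le Q_i+e-\delta'=P_i^\pm-\delta' .
\]
So $\dot P_i^\pm=-4$ by \eqref{eq:P}, and $\dot e\le-1$.

Suppose Step 1 holds from time $t'$ on. A level running at $t'$ has $e(t')\le4t'$, and a level started later begins with $e\le0$. Thus $e\le\delta'$ from time $5t'$ on, for all these levels at once. As $\delta'\le T_l$, they all soon satisfy
\begin{equation}\label{eq:upperP}
P_i^\pm\le\Psi_i^{k,\pm}(a_k)+2T_l .
\end{equation}

\emph{Step 3: a lower bound at level $k$.} Now let $P_i^\pm$ be the states of level $k$. Put
\[
Q_i=\Psi_i^{k,\pm}(a_k+2\delta_k)\pm\eta_i^k-T_k/8,\qquad e=\max_i(Q_i-P_i^\pm).
\]
Again $|\dot Q_i|\le3$. If $e>0$, a maximizing $i$ has $Q_i>0$, and hence $\Psi_i^{k,\pm}(a_k+2\delta_k)>0$. By \eqref{eq:gauge} and \eqref{eq:bellman}, some neighbor $j$ has $Q_i=Q_j\pm\hat y^k_{ij}-a_k-2\delta_k$. Therefore
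\[
P_j^\pm\pm\hat y^k_{ij}-a_k-\delta_k\ge Q_i-e+\delta_k=P_i^\pm+\delta_k .
\]
So $\dot P_i^\pm=4$ and $\dot e\le-1$, and soon $e\le0$. By \eqref{eq:short}, raising the slope from $a_k$ to $a_k+2\delta_k$ lowers $\Psi_i^{k,\pm}$ by at most $T_k/2$. Hence soon
\begin{equation}\label{eq:lowerP}
P_i^\pm\ge\Psi_i^{k,\pm}(a_k)-\tfrac34T_k .
\end{equation}

\emph{Step 4: the largest value decreases.} Suppose that $\Psi^k(a_k)>5T_k$, and take a maximizing walk, from $i$ to $j$. Its ends are distinct. It cannot be improved by extending it at $j$, so $\Psi_j^{k,+}(a_k)=0$. By \eqref{eq:upperP}, the first term of \eqref{eq:phi} then vanishes at agent $j$, both at level $k$ and at all preceding levels.

Also $\Psi_j^{k,-}(a_k)>5T_k$, so \eqref{eq:lowerP} gives $P_j^-\ge4T_k$, and thus $\phi_j\le-2$, at level $k$. If $j$ is a follower, \eqref{eq:u} gives $u_j=-1$ and $\dot z_j\le-7/8$. In the same way $\dot z_i\ge7/8$ if $i$ is a follower. At least one end is a follower, and the leader does not move. With \eqref{eq:drift},
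\[
\dot\Psi^k(a_k)\le-\tfrac78+\tfrac12=-\tfrac38 .
\]
This proves \eqref{eq:claim} and completes the induction.

Finally, apply \eqref{eq:claim} with $k=k_0$ to walks of length one. Since $T_{k_0}=R$, we get $|z_j-z_i|\le5R+a_{k_0}+B\le50R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The thrust bound is immediate from \eqref{eq:inner}. Write $\Lambda=\Lambda(B,A,D)$ and take the slot with $25\Lambda<R\le800\Lambda$. Then $R\ge32$ and $B<R/25$.

Let $K$ be the first $k\ge k_0$ with $12DA_k<2^k$. It exists because $A_k\le B$. For $k_0\le k<K$ we have $B\le2^k\le12DB$. Those $k$ with $2^k\le DA_k$ occur in \eqref{eq:Lambda}. The others have $A_k<2^k/D$, and these terms sum to at most $24B$. As $A_K\le B$,
\[
\sum_{k=k_0}^KA_k\le\Lambda+24B<R .
\]
Rational numbers $\delta_k$ slightly larger than $A_k$ therefore form a ladder satisfying \eqref{eq:valid}.

Suppose that slot $R$ restarts infinitely often. Then it starts this ladder at some time $s>\max\{\Gamma,2t_1\}$. Let $t\ge s^2\ge\Gamma s$ be the next restart. Proposition~\ref{prop:ladder} and Lemma~\ref{lem:filter} give $|\hat y^0_{ij}(t)|\le50R+B+\frac14<51R$ on every link, contrary to \eqref{eq:alarm}.

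The slot thus restarts finitely often, and so $|\hat y^0_{ij}|<51R$ on every link for all large $t$. Lemma~\ref{lem:filter} and \eqref{eq:z} give, on each axis,
\[
|q_j-q_i|\le51R+B+\tfrac14+2\le52R\le41600\,\Lambda .\qedhere
\]
\end{proof}

\begin{remark}
We have not tried to optimize the constant. The search is needed only because the Allan deviations and the diameter are unknown. If $D$ and bounds $A_k\le\alpha_k\le B$ are given, each slot can keep one fixed ladder, built from $\alpha$ as in the last proof and left empty if its sum would exceed $R$. Proposition~\ref{prop:ladder} then gives $E\le C\Lambda(B,\alpha,D)$, with $B$ still unknown. If $B$ is given too, a single ladder with $O(1+\log D)$ levels suffices.
\end{remark}

\section{Optimality of the Control Law}

Call a sequence $\alpha$ a \emph{regular profile} for $B$ if
\begin{equation}\label{eq:regular}
0\le\alpha_k\le B,\qquad \tfrac12\alpha_k\le\alpha_{k+1}\le2\alpha_k\qquad(k\ge0).
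\end{equation}
This allows every slope between $-1$ and $1$ on a log--log Allan plot. Let $\mathcal B(B,\alpha)$ be the class of biases with $|b_{ij}|\le B$ and $A_k\le\alpha_k$ for all $k$. For $p\ge2$, consider the plants
\begin{equation}\label{eq:plant}
m_1\ddot q_i+k_cJ\dot q_i+g_i(t)=\tau_i,\qquad\norm{g_i(t)}\le k_g .
\end{equation}
They satisfy Assumption~\ref{as:model} and have the Coriolis term of \eqref{eq:orbit} for a circular orbit.

In this section a \emph{controller} is any deterministic causal map from the measurements of all agents to thrusts with $\norm{\tau_i}\le\beta$, such that the closed loop has a unique solution on every time interval. It may depend on the graph, on $B$ and $\alpha$, and on all constants. Its \emph{worst-case error} $E^*$ is the supremum of $E$ over initial states, forces $g_i$, velocity errors with $\norm{\nu_i}\le\bar\nu$, and biases in $\mathcal B(B,\alpha)$.

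\begin{theorem}\label{thm:lower}
Let $p\ge2$. There is $c>0$, depending only on the positive constants $m_1,k_c,k_g,\bar\nu,\beta$, with the following property. For every connected graph of diameter $D\ge1$, every $B\ge1$ and every regular profile $\alpha$, every controller for \eqref{eq:plant} has
\[
E^*\ge c\,\Lambda(B,\alpha,D).
\]
\end{theorem}

\begin{proof}
Let $e_1$ be the first coordinate vector.

\emph{Step 1: constant biases.} Take a solution with no measurement errors. Translate all followers by $Be_1$ or by $-Be_1$, and cancel the translation by constant biases on the links to the leader. The measurements, and hence the thrusts, are unchanged. The two resulting solutions differ by $2Be_1$ at all times, so $E^*\ge B\ge1$. This settles the case $\alpha=0$. Otherwise all $\alpha_k$ are positive, by \eqref{eq:regular}.

\emph{Step 2: a variable with bounded speed.} With superscripts denoting coordinates, put $X_i=q_i^{(1)}+(m_1/k_c)\dot q_i^{(2)}$. The second row of \eqref{eq:plant} gives
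\begin{equation}\label{eq:speed}
|\dot X_i|\le S:=(\beta+k_g)/k_c .
\end{equation}
Averaging $X_j-X_i$ over intervals of unit length shows that, on every link,
\begin{equation}\label{eq:XE}
\limsup_{t\to\infty}|X_j-X_i|\le(1+2m_1/k_c)E^*+2S .
\end{equation}

\emph{Step 3: admissible pulses.} Choose $L\ge2$ so that
\begin{equation}\label{eq:L}
24S/L\le\bar\nu,\qquad 96m_1S/L^2+24k_cS/L\le k_g .
\end{equation}
Fix a Lipschitz function $\chi$ on $\mathbb R$, supported in $[0,L+1]$ and of integral zero, with $\chi(x)=3(x/L)^2-2(x/L)^3$ on $[0,L]$. Choose $0<\kappa\le S$ so that
\[
\kappa\sup|\chi|\le1,\qquad\kappa\Big(\operatorname{Lip}\chi+2\int|\chi|\Big)\le1 .
\]
Put $\gamma_k=\kappa\alpha_k$. A \emph{pulse of octave $k$} is a function $\pm\gamma_k\chi((t-t_*)/2^k)$ with $t_*\ge0$.

Any sum $f$ of pulses with nonoverlapping supports has $|f|\le B$ and $A_l(f)\le\alpha_l$ for all $l$. The first bound is clear. For the second, \eqref{eq:regular} shows that $\alpha_k2^{-k}$ is nonincreasing and $\alpha_k2^k$ is nondecreasing. The pulses with $k\ge l$ thus sum to a function with Lipschitz constant at most $\kappa\alpha_l2^{-l}\operatorname{Lip}\chi$, which contributes at most $\kappa\alpha_l\operatorname{Lip}\chi$ to $A_l$. Each pulse has integral zero, so those with $k<l$ sum to a function whose primitive is bounded by $\kappa\alpha_l2^l\int|\chi|$. It contributes at most $2\kappa\alpha_l\int|\chi|$.

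\emph{Step 4: hiding one pulse.} Define the finite set
\[
I=\{k:\ B\le2^k\le\kappa D\alpha_k/(16S)\}.
\]
For $k\in I$ let $n_k$ be the least power of two that is at least $8S2^k/\gamma_k$. This last number is at least $8$, so
\begin{equation}\label{eq:nk}
8S2^k\le n_k\gamma_k\le16S2^k,\qquad n_k\le D .
\end{equation}
By \eqref{eq:regular}, $n_{k'}$ divides $n_k$ when $k'<k$.

Fix a shortest path $i_0,\dots,i_D$ between two nodes at distance $D$. The \emph{slope} of a segment $i_h,\dots,i_{h+n_k}$ is $(X_{i_{h+n_k}}-X_{i_h})/n_k$.

Suppose a solution has been constructed up to a time $t_*$ at which all earlier pulses have ended. Its \emph{nominal continuation} is the one with $b=\nu=g=0$ on $[t_*,t_*+L2^k]$. Given a segment as above and a sign $\sigma$, put $w_i=\min\{(\operatorname{dist}(i_0,i)-h)_+,n_k\}$. Add to the nominal continuation the displacement
\[
\zeta_i(t)=\sigma\gamma_k(w_i-w_0)\,\chi\big((t-t_*)/2^k\big)\,e_1 ,
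\]
which vanishes at the leader, and take
\[
b_{ij}=\zeta_i-\zeta_j,\qquad\nu_i=-\dot\zeta_i,\qquad g_i=-m_1\ddot\zeta_i-k_cJ\dot\zeta_i .
\]
By \eqref{eq:nk}, $\|\dot\zeta_i\|\le24S/L$ and $\|\ddot\zeta_i\|\le96S/L^2$ on this interval. So $\nu_i$ and $g_i$ are admissible by \eqref{eq:L}. Also $\zeta_i=\dot\zeta_i=0$ at $t_*$, and all measurements equal the nominal ones. The displaced trajectory is therefore the closed-loop solution for these errors. At time $t_*+L2^k$, the slope of the segment is its nominal slope plus $\sigma\gamma_k$.

For a further time $2^k$, set $\nu=g=0$ and let the biases follow the rest of $\chi$. Since $w_i-w_j\in\{-1,0,1\}$ on links, each bias has then received at most one pulse, of octave $k$. By \eqref{eq:speed} and \eqref{eq:nk}, the slope changes during this last phase by at most $2S2^k/n_k\le\gamma_k/4$.

\emph{Step 5: accumulating the octaves.} Assume that $I$ is nonempty, and let $\Delta=\lceil\log_2L\rceil$. Choose a residue class modulo $\Delta$ whose intersection $I'$ with $I$ carries at least a fraction $1/\Delta$ of $\sum_I\alpha_k$. Apply Step 4 to the octaves of $I'$ in decreasing order.

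For the first octave $k$, use any segment of length $n_k$, and choose $\sigma$ so that $\sigma$ times its nominal final slope is nonnegative. Keep this $\sigma$ for the later octaves, and measure all slopes with this sign. The first stage ends with slope at least $3\gamma_k/4$.

Suppose octave $k'$ follows octave $k$. During the new nominal continuation, the slope of the previous segment falls by at most
\[
2SL2^{k'}/n_k\le L2^{-\Delta}\gamma_k/4\le\gamma_k/4 .
\]
Split that segment into pieces of length $n_{k'}$, and use the piece with the largest nominal final slope. This stage gains at least $3\gamma_{k'}/4-\gamma_k/4$. After the last stage the slope is at least $\frac12\sum_{I'}\gamma_k$, so some link has
\[
|X_j-X_i|\ge\frac{\kappa}{2\Delta}\sum_{k\in I}\alpha_k .
\]
Repeat the whole construction indefinitely. By Step 3, the resulting bias belongs to $\mathcal B(B,\alpha)$. Now \eqref{eq:XE} and $E^*\ge1$ give
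\[
\sum_{k\in I}\alpha_k\le\frac{2\Delta}{\kappa}\Big(1+\frac{2m_1}{k_c}+2S\Big)E^* ,
\]
which also holds when $I$ is empty.

An octave that occurs in \eqref{eq:Lambda} but not in $I$ has $\alpha_k<16S2^k/(\kappa D)$ and $2^k\le DB$. These octaves contribute at most $32SB/\kappa$. Since $B\le E^*$, the proof is complete.
\end{proof}

\begin{corollary}\label{cor:main}
Let $p\ge2$, let \eqref{eq:gains} hold, and let $\alpha$ be a regular profile for $B\ge1$. On every network satisfying Assumption~\ref{as:graph}, the least worst-case spacing error over all plants and errors allowed by Assumptions \ref{as:model} and \ref{as:error}, with bias in $\mathcal B(B,\alpha)$, lies between $c\Lambda(B,\alpha,D)$ and $C\Lambda(B,\alpha,D)$. It is bounded uniformly over all networks if and only if $\sum_k\alpha_k<\infty$.
\end{corollary}
\begin{proof}
The bounds follow from the two theorems and the monotonicity of $\Lambda$ in $\alpha$. As $D\to\infty$, $\Lambda(B,\alpha,D)$ increases to $B+\sum_{2^k\ge B}\alpha_k$.
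\end{proof}

\section{Examples}

The table evaluates \eqref{eq:Lambda} for five regular profiles, with $B\ge1$, $\lambda\le B$ and $\varepsilon\le1$. The first column names biases contained in the class $\mathcal B(B,\alpha)$. By Corollary~\ref{cor:main}, the last column is the order of the optimal worst-case error for that class. The same law attains all five.

\begin{center}
\begin{tabular}{lll}
\hline
Bias bounded by $B$ & Profile $\alpha_k$ & Order of the error\\
\hline
constant & $0$ & $B$\\
within $\lambda$ of a constant & $\lambda$ & $B+\lambda\log D$\\
drift rate at most $\varepsilon$ & $\min\{B,\varepsilon2^k\}$ & $B\log(2+\varepsilon D)$\\
period $\Pi$ & $B\min\{1,\Pi2^{-k}\}$ & $B\log(2+\min\{D,\Pi/B\})$\\
slowly settling averages & $B/(k+1)$ & $B\log\log D$ \ ($B$ fixed, $D\to\infty$)\\
\hline
\end{tabular}
\end{center}

In the second row the sum has $(\log_2(D\lambda/B))_++O(1)$ terms, and $\lambda\log_2(B/\lambda)\le B$. This is the order found in \cite{Len}, and for $\lambda=B$ that of \cite{LLW}.

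In the third and fourth rows the terms smaller than $B$ form a geometric series with sum at most $2B$. The remaining octaves are those with $B/\varepsilon\le2^k\le DB$ and with $B\le2^k\le\min\{\Pi,DB\}$, respectively. A bias that repeats with the orbital period therefore costs an amount that stays bounded as the formation grows, however large its amplitude. So does a drift at rate $1/D$. In both cases the variation over a window of length $BD$ can be of order $B$, so the bound $B+\lambda\log D$ gives only $B\log D$.

\section{Conclusion}

For Euler--Lagrange formations with bounded thrust and imperfect velocity measurements, under Assumptions \ref{as:graph}--\ref{as:error}, the cost of a relative measurement bias is at most a constant times its size plus a sum of its Allan deviations. One distributed model independent law achieves this without prior knowledge of the bias or the network. For regular profiles in dimension at least two, no deterministic controller has a better worst-case order on any network.

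The results concern asymptotic position errors. Velocities remain bounded but need not converge, and the search of the adaptation law may take very long. It would be useful to replace that search by a direct adaptation with a short transient, and to allow communication delays. The corresponding problem for random errors, described by the usual root mean square Allan deviation, is not settled here.

\end{document}
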